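\documentclass[aps,prx,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tP}{\tilde{\mathcal{P}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\dot{S}^{\mathrm{tot}}}
\newcommand{\Lip}{\mathrm{Lip}^1}

\begin{document}
\title{Speed-accuracy relations for diffusion models: A short proof from weighted trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the speed-accuracy relations of Ikeda, Uda, Okanohara and Ito, which use the entropy production to bound the sensitivity of a diffusion model to its initial noise distribution. We write the $1$-Wasserstein error as a supremum of averages over one ensemble of trajectories, each carrying a signed weight that does not depend on time. One chain of inequalities then yields the instantaneous and the integrated relations with their original constants. The proof needs no integration by parts, no evolution equation for the $\chi^2$-divergence and no optimal Kantorovich potential, and it does not assume that the error is differentiable. It also gives a stronger bound that involves only the endpoints of the trajectories.
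\end{abstract}
\maketitle

\section{Introduction}
A diffusing system cannot change its distribution in a finite time without producing entropy. Stochastic thermodynamics expresses this cost through the mean square of a velocity field~\cite{seifert}. The same mean square appears in the dynamical formulation of optimal transport~\cite{benamou}, and this coincidence is the origin of thermodynamic speed limits based on the Wasserstein distance~\cite{aurell,nakazato}.

Diffusion models~\cite{sohl,song} put this velocity field to use. In the probability flow ordinary differential equation (ODE)~\cite{song} and in flow matching~\cite{lipman}, a noise sample follows the field backward in time and becomes a data sample. If the noise is drawn from the wrong distribution, the generated data inherit an error. Ikeda, Uda, Okanohara and Ito~\cite{ikeda} showed that the change of this error during generation is controlled by the dissipation of the forward process. They called their inequalities the speed-accuracy relations; see Ref.~\cite{survey} for a recent survey that includes them.

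The only proof we know is the original one, which works with densities. It differentiates the error against a test function and integrates by parts. A separate calculation shows that a $\chi^2$-divergence is conserved. The passage from test functions to the Wasserstein distance uses optimal Kantorovich potentials, with one argument for each sign of a derivative that is assumed to exist.

In this paper, we prove the same relations by following samples. The correctly and the incorrectly initialized samplers have the same trajectories, and differ only in how often each trajectory is drawn. Their difference is therefore a weight that is fixed at the start. A weighted average of a $1$-Lipschitz function can change only as fast as the trajectories move, and this observation proves the relations.

We fix the setting in Sec.~\ref{sec:setting} and state the relations in Sec.~\ref{sec:statement}. The proof is in Sec.~\ref{sec:proof}, and Sec.~\ref{sec:optimal} draws consequences for the noise schedule. In Sec.~\ref{sec:discussion}, we treat an imperfectly learned velocity field and compare the argument with earlier work.

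\section{Diffusion models and stochastic thermodynamics}\label{sec:setting}
\subsection{Forward process and estimated reverse process}
The forward process is a family of positive probability densities $\cP_t$ on $\mathbb{R}^{n_{\rm d}}$, $0\le t\le\tau$, that starts from the data distribution $\cP_0=q$. For a force $\bm f_t$ and a temperature $T_t$, it obeys the Fokker--Planck equation
\begin{align}
\partial_t\cP_t=-\nabla\cdot(\bm\nu_t\cP_t),\qquad
\bm\nu_t:=\bm f_t-T_t\nabla\ln\cP_t. \label{eq:FP}
\end{align}
The force need not be conservative.

The main result of Ref.~\cite{ikeda} concerns the probability flow ODE and flow matching when $\bm\nu_t$ has been learned exactly. Both methods then draw a point $\bm z$ from a chosen density $\tP_\tau$ and solve
\begin{align}
\dot{\bm x}_t=\bm\nu_t(\bm x_t),\qquad \bm x_\tau=\bm z, \label{eq:ODE}
\end{align}
backward to $t=0$. We write $\bm x_t(\bm z)$ for the solution and $\tP_t$ for its distribution. This is the estimated reverse process, and $p=\tP_0$ is the distribution of the generated data. We use the forward time throughout, so $\cP_t$ and $\tP_t$ are the densities $\cP^\dagger_{\tau-t}$ and $\tP^\dagger_{\tau-t}$ of Ref.~\cite{ikeda}.

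The premise of ODE sampling is that drawing $\bm z$ from $\cP_\tau$ instead would reproduce $\cP_t$~\cite{song}. Thus, for every non-negative or $\rho_t$-integrable function $g$,
\begin{align}
\int d\bm x\,g(\bm x)\rho_t(\bm x)=\int d\bm z\,g(\bm x_t(\bm z))\rho_\tau(\bm z)
\qquad(\rho=\cP,\tP). \label{eq:transport}
\end{align}
This is the usual correspondence between an ODE and its continuity equation, and it is already part of the setting in Sec.~II\,D of Ref.~\cite{ikeda}. As in that paper, we deal with classical solutions: the velocity field and the densities are $C^1$ in $(t,\bm x)$ for $0<t\le\tau$, and the densities are weakly continuous at $t=0$. For readers who prefer to define both processes by the continuity equation, Appendix~\ref{app} recalls why Eq.~\eqref{eq:transport} holds without any growth or global Lipschitz condition on $\bm\nu_t$.

\subsection{Entropy production and optimal transport}
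The entropy production rate $\EP_t$ of the forward process~\cite{seifert} and the total dissipation $w_{\rm D}$ are given by
\begin{align}
T_t\EP_t=\int d\bm x\,\|\bm\nu_t(\bm x)\|^2\cP_t(\bm x),\qquad
w_{\rm D}:=\int_0^\tau dt\,T_t\EP_t. \label{eq:EP}
\end{align}
We take $w_{\rm D}$ and the first moments of $\cP_t$ and $\tP_t$ to be finite.

The $k$-Wasserstein distance $\cW_k(P,Q)$ is the infimum of $(\E\|\bm x-\bm y\|^k)^{1/k}$ over all joint distributions with $\bm x\sim P$ and $\bm y\sim Q$. For distributions with finite first moments, it has the Kantorovich--Rubinstein form~\cite[Theorem~1.14]{villaniTopics}
\begin{align}
\cW_1(P,Q)=\sup_{\psi\in\Lip}\bigl(\E_P[\psi]-\E_Q[\psi]\bigr), \label{eq:KR}
\end{align}
where $\Lip$ consists of the functions with $|\psi(\bm x)-\psi(\bm y)|\le\|\bm x-\bm y\|$.

When the second moments are finite, the speed of the forward process is $v_2(t):=\lim_{\epsilon\downarrow0}\cW_2(\cP_t,\cP_{t+\epsilon})/\epsilon$. If the force is conservative, then $\bm\nu_t$ is a gradient, and it is known that
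\begin{align}
[v_2(t)]^2=T_t\EP_t \label{eq:v2}
\end{align}
for almost every $t$; see Ref.~\cite[Theorem~8.3.1 and Proposition~8.4.5]{ags} and Ref.~\cite{nakazato}. Here, as in Ref.~\cite{ikeda}, Eq.~\eqref{eq:v2} serves only to rewrite the final inequalities in terms of a speed.

\section{Main result}
\subsection{Speed-accuracy relations for diffusion models}\label{sec:statement}
The error at time $t$ and its change during generation are
\begin{align}
W(t):=\cW_1(\cP_t,\tP_t),\qquad \Delta\cW_1:=W(0)-W(\tau).
\end{align}
The initial mismatch is measured by Pearson's $\chi^2$-divergence
\begin{align}
D_0:=\int d\bm z\,\frac{[\cP_\tau(\bm z)-\tP_\tau(\bm z)]^2}{\cP_\tau(\bm z)}, \label{eq:D0}
\end{align}
and we suppose that $0<D_0<\infty$ so that we can divide by it.

We will show that, for all $0\le s\le t\le\tau$,
\begin{align}
|W(t)-W(s)|\le\sqrt{D_0}\int_s^t du\,\sqrt{T_u\EP_u}. \label{eq:main}
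\end{align}
From this we obtain the speed-accuracy relations of Ref.~\cite{ikeda}. With $v_{\rm loss}(t):=|\partial_tW(t)|/\sqrt{D_0}$, these are the instantaneous relation
\begin{align}
[v_{\rm loss}(t)]^2\le T_t\EP_t \label{eq:inst}
\end{align}
and the hierarchy
\begin{align}
\frac{(\Delta\cW_1)^2}{\tau D_0}\le\int_0^\tau dt\,[v_{\rm loss}(t)]^2\le\int_0^\tau dt\,T_t\EP_t. \label{eq:hier}
\end{align}
For a conservative force they take the form
\begin{align}
v_{\rm loss}(t)\le v_2(t),\qquad
\frac{(\Delta\cW_1)^2}{\tau D_0}\le\int_0^\tau dt\,[v_{\rm loss}(t)]^2\le\int_0^\tau dt\,[v_2(t)]^2. \label{eq:cons}
\end{align}
The pointwise statements hold for almost every $t$, and the existence of $\partial_tW$ at almost every $t$ is part of the conclusion. Equation~\eqref{eq:inst} also holds at each time where $\partial_tW$ exists and $T_t\EP_t$ is continuous. In the smooth situation considered in Ref.~\cite{ikeda}, this means at all times.

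\subsection{Proof of the main result}\label{sec:proof}
Draw $\bm z$ from $\cP_\tau$, write $\E$ for the average over $\bm z$, and give the trajectory $\bm x_t=\bm x_t(\bm z)$ the weight
\begin{align}
h:=1-\frac{\tP_\tau(\bm z)}{\cP_\tau(\bm z)}.
\end{align}
Then $\E[h^2]=D_0$ by definition. Equation~\eqref{eq:transport} gives $\E[\|\dot{\bm x}_t\|^2]=T_t\EP_t$ and $\E_{\cP_t}[\psi]-\E_{\tP_t}[\psi]=\E[h\,\psi(\bm x_t)]$, so Eq.~\eqref{eq:KR} reads
\begin{align}
W(t)=\sup_{\psi\in\Lip}\E[h\,\psi(\bm x_t)], \label{eq:rep}
\end{align}
with the same weight $h$ at every time. Two finite suprema differ by at most the supremum of the absolute differences. Hence
\begin{align}
|W(t)-W(s)|
&\le\E\bigl[\,|h|\,\|\bm x_t-\bm x_s\|\,\bigr] &&\text{(each $\psi$ is $1$-Lipschitz)}\nonumber\\
&\le\int_s^t du\,\E\bigl[\,|h|\,\|\dot{\bm x}_u\|\,\bigr] &&\text{(distance $\le$ path length)}\nonumber\\
&\le\sqrt{D_0}\int_s^t du\,\sqrt{T_u\EP_u} &&\text{(Cauchy--Schwarz)}. \label{eq:chain}
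\end{align}
This proves Eq.~\eqref{eq:main}.

In particular, $W$ is absolutely continuous. Dividing by $t-s$ and shrinking the interval gives Eq.~\eqref{eq:inst} at the stated times. The right inequality of Eq.~\eqref{eq:hier} is the integral of Eq.~\eqref{eq:inst}. The left one is the Cauchy--Schwarz inequality for $\Delta\cW_1=-\int_0^\tau dt\,\partial_tW$. Substituting Eq.~\eqref{eq:v2} gives Eq.~\eqref{eq:cons}, and the proof is complete.

\subsection{Tightness and the noise schedule}\label{sec:optimal}
If we apply the Cauchy--Schwarz inequality directly to the first line of Eq.~\eqref{eq:chain}, we obtain a bound that is stronger than $w_{\rm D}$:
\begin{align}
\frac{(\Delta\cW_1)^2}{\tau D_0}
\le\frac{\E[\|\bm x_\tau-\bm x_0\|^2]}{\tau}
=w_{\rm D}-\int_0^\tau dt\,\E\left[\Bigl\|\dot{\bm x}_t-\frac{\bm x_\tau-\bm x_0}{\tau}\Bigr\|^2\right]. \label{eq:end}
\end{align}
The equality follows by expanding the last square. The subtracted term is the measure of straightness used for rectified flows~\cite{liu}. The middle expression is at least $\cW_2(q,\cP_\tau)^2/\tau$, with equality when $\bm z\mapsto\bm x_0(\bm z)$ is the optimal transport map. Thus the optimal transport schedule advocated in Ref.~\cite{ikeda} minimizes this bound as well.

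The constants in Eqs.~\eqref{eq:main}--\eqref{eq:cons} cannot be improved. Take $n_{\rm d}=1$, $\bm f_t=0$, $T_t=1+t$ and $q=\mathcal N(0,1)$. Then $\cP_t=\mathcal N(0,(1+t)^2)$, $\nu_t(x)=x/(1+t)$ and $T_t\EP_t=1$. For $\epsilon>0$, the translates $\tP_t=\mathcal N(\epsilon(1+t),(1+t)^2)$ follow the same flow, and they have $W(t)=\epsilon(1+t)$ and $D_0=e^{\epsilon^2}-1$. Therefore
\begin{align}
\frac{[v_{\rm loss}(t)]^2}{T_t\EP_t}=\frac{(\Delta\cW_1)^2}{\tau D_0w_{\rm D}}=\frac{\epsilon^2}{e^{\epsilon^2}-1}\longrightarrow1\qquad(\epsilon\to0).
\end{align}

\section{Discussions}\label{sec:discussion}
In Eq.~\eqref{eq:chain}, the $\chi^2$-divergence is the mean square weight of a trajectory, and the dissipation rate is its mean square speed. The speed-accuracy relations come from the Cauchy--Schwarz inequality between these two random variables. We now consider an inexact velocity field, and then relate the proof to earlier work.

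\subsection{Generalization for incomplete estimation}
Suppose that the sampler follows a learned field $\tilde{\bm\nu}_t\ne\bm\nu_t$, and let $\tP_t$ be its density. The two samplers no longer share their trajectories, so the weight is no longer fixed. However, the comparison of suprema still applies, and it gives the extension stated in Sec.~V\,A of Ref.~\cite{ikeda}.

Put $r_t:=\tP_t/\cP_t$ and $\langle g\rangle:=\int_0^\tau dt\int d\bm x\,g_t\cP_t$. Define the training loss $L$ and the time average $\bar D$ of the $\chi^2$-divergence by
\begin{align}
\tau L:=\langle\|\bm\nu-\tilde{\bm\nu}\|^2\rangle,\qquad \tau\bar D:=\langle(1-r)^2\rangle,
\end{align}
and suppose that both are finite. Normalization gives $\langle r^2\rangle=\tau(1+\bar D)$.

By mollification, smooth functions $\psi\in\Lip$ suffice in Eq.~\eqref{eq:KR}. For such a function, we apply the chain rule along the trajectories of each sampler and average. This gives
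\begin{align}
\Bigl[\E_{\cP_t}[\psi]-\E_{\tP_t}[\psi]\Bigr]_{t=0}^{t=\tau}
=\bigl\langle\nabla\psi\cdot(\bm\nu-r\tilde{\bm\nu})\bigr\rangle
=\bigl\langle\nabla\psi\cdot[(1-r)\bm\nu+r(\bm\nu-\tilde{\bm\nu})]\bigr\rangle.
\end{align}
Fubini's theorem applies because $r$, $\bm\nu$ and $\tilde{\bm\nu}$ are square integrable for $\langle\cdot\rangle$. The splitting in the last expression is taken from Appendix~F of Ref.~\cite{ikeda}. We use $\|\nabla\psi\|\le1$, apply the Cauchy--Schwarz inequality to each term, and compare the suprema at $t=0$ and $t=\tau$ to obtain
\begin{align}
|\Delta\cW_1|\le\sqrt{\tau\bar D}\,\sqrt{w_{\rm D}}+\sqrt{\tau(1+\bar D)}\,\sqrt{\tau L}.
\end{align}
The average $\bar D$ is at most the largest value $D_{\max}$ of the $\chi^2$-divergence on $[0,\tau]$. Hence
\begin{align}
\frac{|\Delta\cW_1|}{\sqrt{\tau D_{\max}}}\le\sqrt{w_{\rm D}}+\sqrt{1+\frac1{D_{\max}}}\,\sqrt{\tau L},
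\end{align}
which is the generalized relation of Ref.~\cite{ikeda}.

\subsection{Comparison with the original proof}
The relations are due to Ikeda \textit{et al.}, and so is the idea of combining Eq.~\eqref{eq:KR} with a Cauchy--Schwarz inequality that separates the $\chi^2$-divergence from the dissipation. Our contribution is to apply that idea to the representation~\eqref{eq:rep} over a finite time interval. This removes three stages of their proof~\cite[Sec.~IV\,B and Appendix~E]{ikeda}.

First, they derive a continuity equation for $\cP_t-\tP_t$ and integrate it by parts against $\psi$, assuming that the boundary term vanishes. Equation~\eqref{eq:chain} differentiates neither a density nor a test function.

Second, their estimate contains the $\chi^2$-divergence at time $t$. They must show that it equals $D_0$, which takes a further differentiation and further integrations by parts. In our proof, the divergence at intermediate times never appears. Nor do we use its conservation implicitly: Eq.~\eqref{eq:rep} and the first line of Eq.~\eqref{eq:chain} hold for arbitrary measurable maps $\bm z\mapsto\bm x_t(\bm z)$, including non-invertible maps that decrease the divergence.

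Third, they choose an optimal potential at each time, assume that $\partial_tW$ exists, and treat its two signs separately by backward and forward difference quotients. We compare two suprema without choosing a maximizer, and the regularity of $W$ comes out as a consequence.

No new lemma replaces these stages. The background facts that we use, Eqs.~\eqref{eq:transport}, \eqref{eq:KR} and~\eqref{eq:v2}, are also the background of Ref.~\cite{ikeda}.

\subsection{Comparison with similar bounds}
The individual tools are classical. Writing a difference of expectations with a likelihood ratio and applying the Cauchy--Schwarz inequality is the argument behind the Hammersley--Chapman--Robbins bound~\cite{hammersley,chapman}. The first line of Eq.~\eqref{eq:chain} is a variant of the weighted total variation bound $\cW_1(P,Q)\le\int d\bm x\,\|\bm x-\bm a\|\,|P-Q|$~\cite[Theorem~6.15]{villaniOldNew}, to which it reduces when $\bm x_s$ is replaced by a fixed point $\bm a$.

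Transport distances have also been estimated along trajectories in the theory of fluid mixing~\cite{brenier,seisMixing}. Seis~\cite[Lemma~1]{seis} computed their time derivative under a continuity equation by means of optimal potentials, which is close to the third stage above. These works use logarithmic costs and control the distance by the gradient of the velocity field, whereas the speed-accuracy relations involve only its magnitude.

\appendix
\section{The continuity equation and its trajectories}\label{app}
We recall the standard derivation of Eq.~\eqref{eq:transport} by the method of characteristics; compare Ref.~\cite[Proposition~8.1.8]{ags}. Let $\rho_t$ be probability densities that solve $\partial_t\rho_t=-\nabla\cdot(\bm\nu_t\rho_t)$, with the regularity stated in Sec.~\ref{sec:setting}.

For $t>0$, let $\Omega_t$ be the open set of points $\bm z$ for which Eq.~\eqref{eq:ODE} has a solution on $[t,\tau]$. On this set, $\bm z\mapsto\bm x_t(\bm z)$ is a diffeomorphism onto its image, and its Jacobian obeys Liouville's formula $\dot J_t=(\nabla\cdot\bm\nu_t)(\bm x_t)J_t$. The continuity equation then says that $\rho_t(\bm x_t)J_t$ is constant in time. A change of variables gives, for $g\ge0$,
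\begin{align}
\int_{\Omega_t}d\bm z\,g(\bm x_t(\bm z))\rho_\tau(\bm z)=\int_{\bm x_t(\Omega_t)}d\bm x\,g(\bm x)\rho_t(\bm x). \label{eq:local}
\end{align}

It remains to see that no mass escapes to infinity. Take $\rho=\cP$ and $g=\|\bm\nu_t\|$ in Eq.~\eqref{eq:local}, and integrate over $t$. This shows that the mean length of a maximal trajectory is at most $\sqrt{\tau w_{\rm D}}<\infty$. A maximal trajectory of finite length is bounded, so it exists for all $t\in(0,\tau]$, and it has a limit $\bm x_0$. Since $\cP_\tau>0$, this is the case for Lebesgue almost every $\bm z$.

Taking $g=1$ now shows that $\bm x_t(\Omega_t)$ carries all the mass of $\rho_t$. Hence Eq.~\eqref{eq:local} is Eq.~\eqref{eq:transport} for $t>0$. Letting $t\downarrow0$ with bounded continuous $g$ identifies the distribution of $\bm x_0$ and gives the case $t=0$.

\begin{thebibliography}{99}
\bibitem{seifert} U.~Seifert, Stochastic thermodynamics, fluctuation theorems and molecular machines, Rep. Prog. Phys. \textbf{75}, 126001 (2012).
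\bibitem{benamou} J.-D.~Benamou and Y.~Brenier, A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem, Numer. Math. \textbf{84}, 375 (2000).
\bibitem{aurell} E.~Aurell, K.~Gaw\c{e}dzki, C.~Mej\'{\i}a-Monasterio, R.~Mohayaee, and P.~Muratore-Ginanneschi, Refined second law of thermodynamics for fast random processes, J. Stat. Phys. \textbf{147}, 487 (2012).
\bibitem{nakazato} M.~Nakazato and S.~Ito, Geometrical aspects of entropy production in stochastic thermodynamics based on Wasserstein distance, Phys. Rev. Research \textbf{3}, 043093 (2021).
\bibitem{sohl} J.~Sohl-Dickstein, E.~Weiss, N.~Maheswaranathan, and S.~Ganguli, Deep unsupervised learning using nonequilibrium thermodynamics, in \textit{International Conference on Machine Learning} (2015), pp.~2256--2265.
\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon, and B.~Poole, Score-based generative modeling through stochastic differential equations, in \textit{International Conference on Learning Representations} (2021).
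\bibitem{lipman} Y.~Lipman, R.~T.~Q.~Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le, Flow matching for generative modeling, in \textit{International Conference on Learning Representations} (2023).
\bibitem{ikeda} K.~Ikeda, T.~Uda, D.~Okanohara, and S.~Ito, Speed-accuracy relations for diffusion models: Wisdom from nonequilibrium thermodynamics and optimal transport, Phys. Rev. X \textbf{15}, 031031 (2025), arXiv:2407.04495.
\bibitem{survey} E.~Mirafzali and R.~Marinescu, Geometry and stochastic analysis of flow and diffusion models: A survey, arXiv:2611.12107 (2026), Sec.~22.3.
\bibitem{villaniTopics} C.~Villani, \textit{Topics in Optimal Transportation} (American Mathematical Society, 2003).
\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. (Birkh\"auser, 2008).
\bibitem{liu} X.~Liu, C.~Gong, and Q.~Liu, Flow straight and fast: Learning to generate and transfer data with rectified flow, in \textit{International Conference on Learning Representations} (2023).
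\bibitem{hammersley} J.~M.~Hammersley, On estimating restricted parameters, J. R. Stat. Soc. B \textbf{12}, 192 (1950).
\bibitem{chapman} D.~G.~Chapman and H.~Robbins, Minimum variance estimation without regularity assumptions, Ann. Math. Stat. \textbf{22}, 581 (1951).
\bibitem{villaniOldNew} C.~Villani, \textit{Optimal Transport: Old and New} (Springer, 2009).
\bibitem{brenier} Y.~Brenier, F.~Otto, and C.~Seis, Upper bounds on coarsening rates in demixing binary viscous liquids, SIAM J. Math. Anal. \textbf{43}, 114 (2011).
\bibitem{seisMixing} C.~Seis, Maximal mixing by incompressible fluid flows, Nonlinearity \textbf{26}, 3279 (2013).
\bibitem{seis} C.~Seis, A quantitative theory for the continuity equation, Ann. Inst. H. Poincar\'e C \textbf{34}, 1837 (2017), arXiv:1602.02931.
\end{thebibliography}
\end{document}
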